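# Stability and instability in saddle point dynamics: Synchronization by small inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holding and Lestas showed that the subgradient method for a concave-convex function has limiting solutions which rotate rigidly, so that its initial condition need never be forgotten. We prove that arbitrarily small inputs destroy this behaviour. For every maximal monotone operator with a domain of diameter $D$, two trajectories driven by the same white noise of intensity $\sigma$ have mean square distance at most $CD^4/(\sigma^2t)$ at time $t$. The constant is independent of the operator and the dimension, and the time scale $D^2/\sigma^2$ is optimal. For the subgradient method on any convex body the distance decays exponentially, at a rate polynomial in the noise intensity and the inverse dimension. Noise in only some of the variables synchronizes those variables in time average. Finally, in any Hilbert space, a generic almost periodic input either makes all solutions unbounded or produces a unique almost periodic solution that attracts all others in norm. No strict convexity is assumed.

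## I. Introduction

The gradient and subgradient methods for finding a saddle point are used in congestion control, power networks and distributed optimization because they lead to decentralized update rules. They are pathwise stable: the distance between two trajectories never increases. Without strict convexity it need not decrease either. Holding and Lestas [1], [2] determined what then happens. If an equilibrium exists, the $\omega$-limit set is convex, and the dynamics on it are a flow of isometries given by a linear ODE. They also showed in [1] that, without constraints, small noise can lead to unbounded variance.

In applications the demands and measurements fluctuate persistently, so the system does not settle at an equilibrium. The appropriate notion of stability is then that the trajectory is eventually determined by the input alone. This is called synchronization for random inputs and entrainment for recurrent deterministic ones. It is known for strictly contractive systems [3] (see also [4]). For saddle point dynamics, robustness to disturbances has been studied under strong convexity assumptions [5]. The oscillations in [2] suggest that some such assumption is needed.

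Results without strict contraction are more special. Synchronization of reflected Brownian motions in planar domains was studied by Cranston and Le Jan [6]. Burdzy, Chen and Jones [7] obtained exponential rates in smooth planar domains. Flandoli, Gess and Scheutzow gave qualitative criteria for stochastic differential equations [8] and for order-preserving systems [9]. For deterministic inputs, Haraux asked in 1977 whether precompact trajectories of a monotone evolution equation with almost periodic forcing are asymptotically almost periodic [10, Problem 1.1]. He proved this in dimension at most two [11].

Our aim is to show that, for typical inputs, strict convexity can be dispensed with and the rates can be made explicit. We are not aware of earlier rates of synchronization for general monotone dynamics. The difficulty is that small noise cannot oppose the vector field. Waiting for it to push the trajectories into a corner of the domain takes a time exponential in $\sigma^{-2}$, whereas our bounds are polynomial.

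The starting point is the mechanism behind the convexity of the limit set in [2]: if two trajectories keep their distance, their midpoint is also a trajectory. The midpoint has a smaller second moment than the average of the two, which is impossible if all three have the same law. This gives a universal polynomial rate. The exponential rate requires a different argument, which uses differential forms and the fact that a continuous motion preserves orientation.

Section II contains preliminaries and Section III formulates the problem. The main results are in Section IV and applications in Section V. The proofs are given in the appendices.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\operatorname{Lip}F$ for the Lipschitz constant of $F$. The letters $c,C$ denote positive absolute constants.

### A. Monotone evolution equations

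Let $\mathcal A$ be a maximal monotone operator and $X$ the closure of its domain, which is convex. We consider

$$dz+\mathcal Az\,dt\ni dw,\qquad z(0)\in X.\tag{1}$$

We use two standard settings.

1. The state space is $\mathbb R^N$, $X$ has non-empty interior, and $w$ is any continuous path. There is a unique solution, and it depends causally and continuously on $z(0)$ and $w$ [12].
2. The state space is any real Hilbert space, and $dw=u\,dt$ with $u$ locally integrable. There is a unique weak solution [13, Ch. III].

In both settings, if the driving paths of $z$ and $z'$ satisfy $dw-dw'=v\,dt$, then for $s\le t$

$$\tfrac12|z(t)-z'(t)|^2\le\tfrac12|z(s)-z'(s)|^2+\int_s^t\langle z-z',v\rangle ,\tag{2}$$

$$|z(t)-z'(t)|\le|z(s)-z'(s)|+\int_s^t|v|.\tag{3}$$

With $v=0$ this is pathwise stability. In particular, for a given input either all solutions are bounded or none is.

### B. Almost periodic functions

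**Definition 1.** Let $H$ be a Hilbert space and $\Lambda$ a dense subgroup of $\mathbb R$. The Banach space $AP_\Lambda(H)$ consists of the uniform limits of $H$-valued trigonometric polynomials with frequencies in $\Lambda$.

Taking $\Lambda=\mathbb R$ gives all almost periodic functions. Taking $\Lambda=\omega_1\mathbb Z+\omega_2\mathbb Z$, with $\omega_1/\omega_2$ irrational, gives quasi-periodic ones.

Write $u_s=u(s+\cdot)$. The hull of $u\in AP_\Lambda(H)$ is the uniform closure of $\{u_s\}$. It is compact, and every forward orbit of the shift is dense in it. If $g$ is a continuous $H$-valued function on the hull, then $t\mapsto g(u_t)$ belongs to $AP_\Lambda(H)$. A set is *residual* if it contains a countable intersection of dense open sets.

## III. Problem formulation

**Definition 2 (Subgradient method with inputs).** Let $K\subseteq\mathbb R^N$ be closed and convex with non-empty interior, and let $\varphi\in C^1$ be concave-convex on $K$ with $-f$ monotone, where $f=(\varphi_x,-\varphi_y)$. The subgradient method with inputs is (1) with $\mathcal A=N_K-f$ and

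$$dw=u(t)\,dt+\sigma\,\Pi\,dB .\tag{4}$$

Here $N_K$ is the normal cone, $u$ is deterministic, $B$ is a standard Brownian motion, $\sigma\ge0$, and $\Pi$ is an orthogonal projection.

The monotonicity of $-f$ is automatic if $\varphi\in C^2$ or if $K$ is a product of convex sets for $x$ and $y$. When $u=0$ and $\sigma=0$ we recover the dynamics of [2]. General operators $\mathcal A$ also cover nonsmooth saddle functions and monotone games.

Throughout, $z$ and $z'$ are solutions with deterministic initial conditions and the *same* input, and $\delta=z-z'$. We ask whether, and how fast, $\delta(t)\to0$. Our contributions are as follows.

- For pathwise stable dynamics on a convex set, contraction of the laws implies synchronization of the trajectories. This gives a bound independent of the operator and the dimension.
- The noisy subgradient method on a convex body is exponentially contracting in mean square, at an explicit polynomial rate.
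- Noise in a subspace synchronizes that subspace in time average, and generic almost periodic inputs entrain every bounded monotone system.

**Remark 3.** Synchronization does not mean convergence to a saddle point. The common trajectory may still oscillate, but its amplitude and phase are then fixed by the input.

## IV. Main results

Section IV-A gives an abstract principle and the universal bound that follows from it. Section IV-B gives the exponential rate. Section IV-C treats degenerate noise and deterministic inputs. The proofs are in Appendix A.

### A. Pathwise stability and mixing

**Proposition 4.** Let $X$ be a convex subset of a Hilbert space, with diameter $D$. Let $\Theta_1,\Theta_2,\dots$ be independent random nonexpansive maps of $X$ into itself, and put $P_jF(p)=\mathbb E F(\Theta_jp)$. Suppose that

$$\operatorname{Lip}(P_jF)\le\tfrac12\operatorname{Lip}F\tag{5}$$

for all $j$ and all Lipschitz functions $F$. Then for all $p,q\in X$ and $n\ge1$,

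$$\mathbb E|\Theta_n\cdots\Theta_1p-\Theta_n\cdots\Theta_1q|^2\le 512\,D^2/n .$$

**Example 5 (The order $1/n$ is optimal).** Let $X$ be the unit ball of $\ell^2$, $d_1=1$ and $d_{j+1}=2^{d_j+1}$. Define

$$\Theta_jp=2^{-d_j/2}\big(e^{i(\langle e,p\rangle+\theta_{j,e})}\big)_{e\in\{\pm1\}^{d_j}}\in\mathbb R^{d_{j+1}}\subset\ell^2,$$

where the phases $\theta_{j,e}$ are independent and uniform. These maps are nonexpansive. The law of $\Theta_jp$ does not depend on $p$, so (5) holds.

Let $p,q\in\mathbb R^{d_j}$ have squared distance $a$. The averages of $\langle e,p-q\rangle^2$ and $\langle e,p-q\rangle^4$ are $a$ and at most $3a^2$. Since $2-2\cos s\ge s^2-s^4/12$, the images have squared distance at least $a-a^2/4$. Starting from $a=1$, the squared distance after $n$ steps is at least $3/(n+3)$.

**Theorem 6.** Let $\mathcal A$ be maximal monotone on $\mathbb R^N$, let $X$ have non-empty interior, and consider (1), (4) with $\Pi=I$ and $\sigma>0$.

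(i) If $X$ has diameter $D$, then for every locally integrable $u$ and every $t>0$,

$$\mathbb E|\delta(t)|^2\le 1024\,\frac{D^4}{\sigma^2t}.$$

(ii) Let $X$ be arbitrary and $u=0$. If there is an invariant probability measure, then $\delta(t)\to0$ almost surely.

**Remark 7.** The time scale $D^2/\sigma^2$ cannot be improved. For reflected Brownian motion in an interval of length $D$, two trajectories starting in the middle half are unlikely to have touched the ends at much earlier times.

For $\varphi(x,y)=xy$ on $[-1,1]^2$, the noise-free $\omega$-limit set is the unit disc, on which all distances are preserved. With noise, the trajectories come together in time of order $\sigma^{-2}$. For the same function on $\mathbb R^2$, $|\delta|$ is constant, so the hypothesis in (ii) cannot be omitted.

### B. Exponential contraction

Theorem 6 says little about trajectories that are already close. The next result gives contraction at all scales.

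**Theorem 8.** Let $K\subset\mathbb R^N$ be a convex body of diameter $D$. Let $f:K\to\mathbb R^N$ be continuous, with $-f$ monotone and $|f|\le G$. Consider (1), (4) with $\mathcal A=N_K-f$, $u=0$, $\Pi=I$ and $\sigma>0$. Then

$$\mathbb E|\delta(t)|^2\le 8e^{-\lambda t}|\delta(0)|^2,\qquad \lambda=\frac{c\,\sigma^2}{N^4D^2\,(1+GD/\sigma^2)^2}.$$

The rate involves no curvature of $\varphi$, no Lipschitz constant of $f$, and no regularity of the boundary of $K$. The case $f=0$ is reflected Brownian motion in an arbitrary convex body.

Theorem 8 does not follow from pathwise stability and mixing alone, even in one dimension.

**Example 9 (Folding).** On $[0,1]$ let $z_j=\operatorname{dist}(z_{j-1}+\xi_j,2\mathbb Z)$, with independent standard normal $\xi_j$. These maps are nonexpansive and mix the laws exponentially fast. Two points at distance $r$ keep their distance unless the shifted interval between them contains an integer. This has probability at most $2r$ at each step. The distance is therefore unchanged after $n$ steps with probability at least $1-2nr$. No bound of the form $Me^{-\lambda n}r^2$ can hold for all $r$.

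The maps in Example 9 reverse orientation on parts of the domain. The bound $G$ is used in the proof of Theorem 8 to exclude such reversals.

### C. Degenerate noise and deterministic inputs

Often only some variables are perturbed, such as the dual variables when the constraints fluctuate. The laws then need not mix, but the perturbed variables still synchronize.

**Theorem 10.** Let $\mathcal A$ be maximal monotone on $\mathbb R^N$, and let $X$ have non-empty interior and diameter $D$. For every $\Pi$, every locally integrable $u$ and all $\sigma,T>0$, solutions of (1), (4) satisfy

$$\frac1T\int_0^T\mathbb E|\Pi\delta(t)|^2dt\le CD^2\Big(\frac{D^2}{\sigma^2T}\Big)^{1/5}.$$

The same method applies without randomness, and in infinite dimensions.

**Theorem 11.** Let $\mathcal A$ be maximal monotone on a real Hilbert space $H$, and let $\Lambda$ be a dense subgroup of $\mathbb R$. There is a residual set of inputs $u\in AP_\Lambda(H)$ for which one of the following holds for $\dot z+\mathcal Az\ni u$.

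(i) Every solution is unbounded on $[0,\infty)$.

(ii) There is a solution $\bar z\in AP_\Lambda(H)$ such that every solution starting at time $s$ satisfies $|z(s+t)-\bar z(s+t)|\to0$ as $t\to\infty$. The convergence is uniform in $s\in\mathbb R$ and over bounded sets of initial conditions.

**Remark 12.** If $X$ is bounded, only (ii) can occur. The operator is fixed and only the input is generic. Theorem 11 thus answers Haraux's question affirmatively for generic inputs in every dimension. It assumes boundedness instead of precompactness, and it also gives uniqueness of the response. The oscillations in [2] show that (ii) can fail for particular inputs.

## V. Applications

### A. Multi-path congestion control

Let $R$ be the link–route incidence matrix of a network with $n$ routes and $l$ links, and let $S$ be its source–route incidence matrix. Let the utilities $U_i\in C^2$ be concave. We cap the flows and prices, taking $K=[0,\bar x]^n\times[0,\bar y]^l$, and put

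$$\varphi(x,y)=\sum_iU_i\big((Sx)_i\big)-y^TRx .$$

The capacities enter as the input $u(t)=(0,-\kappa(t))$. With constant capacities, these dynamics can have undamped oscillations of flows and prices, under an algebraic condition on the network found in [2]. Suppose now that each link measures its load with independent white noise of intensity $\sigma$.

**Proposition 13.** Put $D^2=n\bar x^2+l\bar y^2$. For every network and all locally integrable capacities, the prices of any two trajectories satisfy

$$\frac1T\int_0^T\mathbb E|y(t)-y'(t)|^2dt\le CD^2\Big(\frac{D^2}{\sigma^2T}\Big)^{1/5}.$$

If the sources also perturb their rates with independent white noise of the same intensity, the whole state satisfies the bound of Theorem 6(i). If in addition the capacities are constant, the convergence is exponential.

Thus an initial condition cannot sustain a price oscillation of its own, whatever the network topology.

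### B. Discrete-time algorithms

**Proposition 14.** Let $X\subset\mathbb R^N$ be convex with diameter $D$, and let $F_j:\mathbb R^N\to X$ be nonexpansive. Consider

$$z_j=F_j(z_{j-1}+s\xi_j),$$

with independent standard Gaussian vectors $\xi_j$ and $0<s\le D$. Two runs that start in $X$ and use the same noise satisfy $\mathbb E|z_n-z_n'|^2\le CD^4/(s^2n)$.

This covers the noisy proximal point method for any concave-convex function on a compact product domain, even when the function changes at every step.

## VI. Conclusion

The rigid oscillations of the subgradient method do not survive small typical inputs. Noise removes the dependence on the initial condition on the optimal time scale $D^2/\sigma^2$, and then contracts trajectories exponentially. Generic almost periodic inputs produce a unique response.

We do not claim that the exponent in Theorem 10, or the dependence on $N$ and $G$ in Theorem 8, is optimal. In particular, it remains open whether Theorem 8 holds with $\lambda=c\sigma^2/D^2$.

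## Appendix A. Proofs of the main results

### A. Outline of the proofs

Subsection B proves Proposition 4 by restarting a third trajectory at the midpoint of the first two. Theorem 6 follows from it and the coupling by change of measure of [14].

Subsection C proves Theorem 8. If tangent vectors contract slowly, there is a fixed subspace whose oriented volume is almost preserved by the random flow. Its volume form is exact, and exact forms must decay. We use the classical semigroups on forms induced by a stochastic flow [15], and the forward–backward martingale method of [16].

Subsection D proves Theorems 10 and 11 by repeatedly pushing a trajectory away from the origin. This is a dynamic version of the slicing argument used to prove generic single-valuedness of monotone operators (cf. [17]).

### B. Pathwise stability and mixing

For a nonexpansive map $\Theta$, the parallelogram law gives the classical inequality

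$$\Big|\Theta\Big(\frac{p+q}2\Big)-\frac{\Theta p+\Theta q}2\Big|^2\le\frac14\Big(|p-q|^2-|\Theta p-\Theta q|^2\Big).\tag{6}$$

*Proof of Proposition 4.* Translate so that $0\in X$, and let $\psi=|\cdot|^2$. Then $\operatorname{Lip}\psi\le2D$. Let $z_j,z_j'$ be the two trajectories and $a_j=\mathbb E|z_j-z_j'|^2$, which is non-increasing.

Fix $n$ and define $\chi_n=\psi$ and $\chi_j=\psi+P_{j+1}\chi_{j+1}$ for $j<n$. By (5), $\operatorname{Lip}\chi_j\le4D$. Put

$$b_j=\mathbb E\Big[\chi_j(z_j)+\chi_j(z_j')-2\chi_j\Big(\frac{z_j+z_j'}2\Big)\Big].$$

Then $b_n=a_n/2$ and $b_j\le4D\sqrt{a_j}$. By independence,

$$b_j=\frac{a_j}2+\mathbb E\Big[\chi_{j+1}(z_{j+1})+\chi_{j+1}(z_{j+1}')-2\chi_{j+1}\Big(\Theta_{j+1}\frac{z_j+z_j'}2\Big)\Big].$$

By (6) and Jensen's inequality,

$$b_j\ge \frac{a_j}2+b_{j+1}-4D\sqrt{a_j-a_{j+1}} .$$

Sum over $m\le j<n$ and apply the Cauchy–Schwarz inequality:

$$\frac{n-m+1}2\,a_n\le4D\Big(\sqrt{a_m}+\sum_{j=m}^{n-1}\sqrt{a_j-a_{j+1}}\Big)\le4D\sqrt{2(n-m+1)a_m}.$$

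For $n\ge2$ take $m=\lceil n/2\rceil$. This gives $a_n\le16D\sqrt{a_m/n}$. If $a_m\le512D^2/m\le1024D^2/n$, it follows that $a_n\le512D^2/n$. Since $a_1\le D^2$, induction completes the proof. ∎

**Lemma 15.** Let $\Pi=I$, and let $\mu_p$ be the law of the solution of (1), (4) a time $T$ after it starts at $p$. Then

$$d_{\rm TV}(\mu_p,\mu_q)\le\frac{|p-q|}{2\sigma\sqrt T},\qquad\int\Big(\frac{d\mu_p}{d\mu_q}\Big)^2d\mu_q\le\exp\frac{|p-q|^2}{\sigma^2T}.$$

*Proof.* Take the starting time to be $0$, and let $z'$ start at $q$. Let $z$ start at $p$, with the additional input $h=-(z-z')/(T-t)$. It exists on $[0,T)$ by Picard iteration and (3).

By (2), $|z-z'|\le|p-q|(T-t)/T$. Hence $|h|\le|p-q|/T$ and $z(T)=z'(T)$. By Girsanov's theorem, $\mu_p$ is the law of $z'(T)$ under a probability density $Z$ with

$$\mathbb E Z\log Z\le\frac{|p-q|^2}{2\sigma^2T},\qquad \mathbb EZ^2\le\exp\frac{|p-q|^2}{\sigma^2T}.$$

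The claims follow from Pinsker's and Jensen's inequalities. ∎

*Proof of Theorem 6.* (i) Let $\Theta_j$ be the solution maps over consecutive intervals of length $T=D^2/\sigma^2$. A Lipschitz function $F$ on $X$ has oscillation at most $D\operatorname{Lip}F$, so Lemma 15 gives (5). Proposition 4 and the monotonicity of $|\delta|$ give the bound for $t\ge T$. For $t<T$ it is trivial.

(ii) Let $\pi$ be invariant. By Lemma 15 and dominated convergence, the law of every solution tends to $\pi$ in total variation. Put $a(t)=\mathbb E|\delta(t)|^2$, which decreases to a limit $a(\infty)$. Let $m_s(t)$ be the solution restarted from $(z(s)+z'(s))/2$ at time $s$. By (6),

$$\mathbb E\big|m_s(t)-\tfrac12(z(t)+z'(t))\big|^2\le\tfrac14\big(a(s)-a(\infty)\big).$$

Let $s\to\infty$, and choose $t=t(s)\ge s$ so large that the laws of $z(t)$, $z'(t)$ and $m_s(t)$ all tend to $\pi$. A subsequence of these triples converges in law to $(Z,Z',W)$. All three marginals are $\pi$, and $W=(Z+Z')/2$. Moreover $|Z-Z'|$ is bounded and has the law of $\lim|\delta(t)|$.

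The function $\psi(p)=\sqrt{1+|p|^2}$ is strictly convex and 1-Lipschitz. For each $M$, the variables $\min(\psi(Z),M)$ and $\min(\psi(W),M)$ have equal means, and their difference is bounded independently of $M$. Hence $\mathbb E[\psi(Z)-\psi(W)]=0$, and the same holds for $Z'$. Strict convexity forces $Z=Z'$ almost surely. ∎

### C. Exponential contraction

Rescaling space by $D$ and time by $D^2/\sigma^2$ reduces Theorem 8 to $D=\sigma=1$, with $G$ replaced by $GD/\sigma^2$. We translate so that $0$ is an interior point of $K$. Then $K$ lies in the unit ball.

#### 1) Reduction to smooth dynamics

For small $\varepsilon$, the field $-f((1-\varepsilon)\,\cdot)$ is monotone and continuous on a neighbourhood of $K$, and it approximates $-f$ uniformly on $K$. It has an everywhere defined maximal monotone extension with values in the ball of radius $G$. This follows by applying to its inverse two results of [13, Ch. II]: a monotone operator has a maximal extension with domain in the closed convex hull of the original domain, and a maximal monotone operator with bounded domain is onto. The extension agrees with the field in the interior of the neighbourhood.

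We mollify the extension. By (3), uniformly small changes of $f$ on $K$ cause small changes of the solutions. We may therefore assume that $f$ is defined and smooth on $\mathbb R^N$, has bounded derivatives, and still satisfies the hypotheses.

Next we replace the reflection by the penalty drift $-n(z-\mathbf P_Kz)$, where $\mathbf P_K$ is the projection onto $K$. As $n\to\infty$, the solutions converge in probability to the reflected ones [18]. We mollify the penalty with uniform error at most $1/n$. It now suffices to prove the estimate, uniformly for large $n$ and for initial conditions in $K$, for

$$dz=b(z)\,dt+dB,\qquad b=f-\nabla\Psi .\tag{7}$$

Here $\Psi$ is smooth and convex, all derivatives of $b$ are bounded, and $Db+Db^T\le0$.

Let $\mathcal L$ and $P_t$ be the generator and semigroup of (7). We have

$$\langle b(z),z\rangle\le(G+1)|z|-n|z|(|z|-1)_+ .$$

For large $n$, it follows that $\mathcal Le^{|z|^2}\le-\frac n2e^{|z|^2}$ on $|z|\ge2$. On $|z|\le2$, $\mathcal Le^{|z|^2}$ is bounded above independently of $n$. Thus (7) has an invariant measure with a smooth positive density $\pi$, and $\int e^{|z|^2}d\pi\le e^4+1$ for large $n$.

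Below, $\|\cdot\|$ is the $L^2(\pi)$ norm, and $\mathbb E_\pi$ refers to the stationary process $z_t$. The Jacobian $\Phi_t=\partial z_t/\partial z_0$ solves $\dot\Phi_t=Db(z_t)\Phi_t$. It is therefore continuous in $t$, and $\Phi_t^T\Phi_t$ is non-increasing.

#### 2) Three estimates

**Lemma 16.** There is an absolute constant $t_0\ge1$ such that

$$\|P_{t_0}F-\pi F\|\le\tfrac14\|F-\pi F\|,\qquad \sup_KP_{t_0}|F|\le2\|F\|,\qquad \|F-\pi F\|^2\le2t_0\|\nabla F\|^2 .$$

*Proof.* Let $\rho_t(p,\cdot)$ be the transition density from $p$ relative to $\pi$. Lemma 15, the invariance of $\pi$, and the convexity of $(\mu,\nu)\mapsto\int(d\mu/d\nu)^2d\nu$ give, for $t\ge2$,

$$\|\rho_t(p,\cdot)\|^2\le\int e^{|p-q|^2/t}\,d\pi(q)\le\big((e^4+1)e^{|p|^2}\big)^{2/t}.$$

For a large absolute $t=t_0$, the right side is at most $4$ on $K$, and its $\pi$-average is at most $17/16$. Since $\|\rho_t-1\|^2=\|\rho_t\|^2-1$, the first two claims follow from the Cauchy–Schwarz inequality.

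The linearized flow is nonexpansive, so the Clark–Ocone formula gives $\operatorname{Var}(F(z_t)\mid z_0)\le tP_t|\nabla F|^2(z_0)$. Hence

$$\operatorname{Var}_\pi F\le t_0\|\nabla F\|^2+\tfrac1{16}\operatorname{Var}_\pi F,$$

which proves the last claim. ∎

For a matrix field or a differential form $M$, define

$$T_tM(p)=\mathbb E\big[\Phi_t^*M(z_t)\mid z_0=p\big],$$

where $\Phi^*$ denotes pullback. For matrices, $\Phi^*M=\Phi^TM\Phi$. We give forms the norm in which the coordinate forms are orthonormal. The operators $T_t$ form a semigroup, and they commute with the exterior derivative.

We apply $T_t$ only to fields with affine coefficients. The resulting fields are smooth, and they and their derivatives grow at most linearly. This justifies the calculations below.

**Lemma 17.** For such $M$ and $s\le t$,

$$\|T_tM\|^2+\int_s^t\|\nabla T_rM\|^2dr\le\|T_sM\|^2 .$$

*Proof.* The field $M_t=T_tM$ solves $\partial_tM_t=\mathcal LM_t+\mathcal DM_t$, where $\mathcal D$ is the infinitesimal pullback by $Db$. Pullback by a nonexpansive matrix does not increase the norm, so $\langle M_t,\mathcal DM_t\rangle\le0$ pointwise. Also $\int\mathcal L|M_t|^2d\pi=0$, which gives $2\int\langle M_t,\mathcal LM_t\rangle\, d\pi=-\|\nabla M_t\|^2$. ∎

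**Lemma 18.** If $F$ is smooth and vector-valued with bounded derivatives, then

$$\mathbb E_\pi\sup_{s\le\tau}|F(z_s)-F(z_0)|\le(3\sqrt\tau+G\tau)\|\nabla F\| .$$

*Proof.* Put $J=b-\frac12\nabla\log\pi$. Since $b\in L^2(\pi)$, the field $\frac12\nabla\log\pi$ is the orthogonal projection of $b$ onto the $L^2(\pi)$-closure of gradients of test functions [19]. This closure contains $\nabla\Psi$. Hence $\|J\|^2=\int\langle J,f\rangle\,d\pi$, and $\|J\|\le G$.

The time reversal of the stationary process is a diffusion with drift $b-2J$ [20]. Subtracting Itô's formulae for the two directions of time gives

$$F(z_s)-F(z_0)=\tfrac12Y_s-\tfrac12(\hat Y_\tau-\hat Y_{\tau-s})+\int_0^s(J\cdot\nabla F)(z_r)\,dr .$$

Here $Y$ and $\hat Y$ are forward and backward martingales starting at zero, each with second moment $\tau\|\nabla F\|^2$ at time $\tau$. Apply Doob's inequality to these and the Cauchy–Schwarz inequality to the integral. ∎

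#### 3) Proof of Theorem 8

Put $Q_t=T_tI$, that is, $Q_t(p)=\mathbb E[\Phi_t^T\Phi_t\mid z_0=p]$. Then $0\le Q_t\le I$, and $Q_t$ is non-increasing in $t$. Let $m_t(p)=\|Q_t(p)\|_{\rm op}$. Set

$$\tau=100t_0,\qquad \varepsilon=\frac{c_0}{N^3(1+G)^2},\qquad T=3\tau\lceil N/\varepsilon\rceil ,$$

where $c_0$ is a small absolute constant. Steps 1–3 show that $\|m_T\|\le1/8$.

**Step 1: An almost invariant constant matrix.** Since $\|Q_0\|^2=N$, there is an interval $[a,a+3\tau]\subseteq[0,T]$ over which $\|Q_t\|^2$ drops by at most $\varepsilon$. By Lemma 17 we can choose $t_1\in[a,a+\tau]$ and $t_2\in[a+2\tau,a+3\tau]$ with $\|\nabla Q_{t_i}\|^2\le\varepsilon/\tau$.

Let $\bar Q=\int Q_{t_2}d\pi$. Lemma 16 gives $\|Q_{t_2}-\bar Q\|^2\le\varepsilon$. Since $Q_{t_1}\ge Q_{t_2}\ge0$, we also have

$$\|Q_{t_1}-Q_{t_2}\|^2\le\|Q_{t_1}\|^2-\|Q_{t_2}\|^2\le\varepsilon .$$

Apply Lemma 18 to $Q_{t_1}$ and $Q_{t_2}$. For $s\le\tau$ we have $Q_{t_2}\le Q_{t_2-s}\le Q_{t_1}$, and hence $|Q_{t_2-s}-Q_{t_2}|\le|Q_{t_1}-Q_{t_2}|$ pointwise. Therefore

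$$\mathbb E_\pi\sup_{s\le\tau}|Q_{t_2-s}(z_s)-\bar Q|\le C(1+G)\sqrt\varepsilon .$$

The process $Y_s=\Phi_s^TQ_{t_2-s}(z_s)\Phi_s$ is a martingale with $Y_0=Q_{t_2}(z_0)$. It satisfies

$$\mathbb E_\pi|Y_\tau-Y_0|^2\le\|Q_{t_2-\tau}\|^2-\|Q_{t_2}\|^2\le\varepsilon .$$

Doob's inequality and the preceding bounds give

$$\mathbb E_\pi\sup_{s\le\tau}|\Phi_s^T\bar Q\Phi_s-\bar Q|\le C(1+G)\sqrt\varepsilon .\tag{8}$$

**Step 2: An almost preserved oriented volume.** Let $q_1\ge\dots\ge q_N$ be the eigenvalues of $\bar Q$, and put $q_{N+1}=0$. Suppose, for a contradiction, that $q_1\ge1/16$. Then $g=q_k-q_{k+1}\ge1/(16N)$ for some $k$.

Use orthonormal coordinates $z^1,\dots,z^N$ that diagonalize $\bar Q$ in this order. Let $P$ be the projection onto the first $k$ coordinates, and let $\Gamma_s$ be the upper left $k\times k$ block of $\Phi_s$.

The matrix $R=\bar Q-gP$ is diagonal, with non-negative and non-increasing entries. Also $0\le\Phi_sP\Phi_s^T\le I$, and this matrix has trace at most $k$. Hence $\operatorname{tr}(R\Phi_sP\Phi_s^T)\le\operatorname{tr}(RP)$. It follows that

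$$g\,(k-|\Gamma_s|^2)\le\operatorname{tr}\big(P(\bar Q-\Phi_s^T\bar Q\Phi_s)\big)\le\sqrt N\,|\bar Q-\Phi_s^T\bar Q\Phi_s| .$$

If $c_0$ is small enough, (8) and Markov's inequality show that, with probability at least $9/10$, $k-|\Gamma_s|^2\le1/2$ for all $s\le\tau$. The singular values of $\Gamma_s$ are at most $1$, so on this event

$$(\det\Gamma_s)^2\ge1-(k-|\Gamma_s|^2)\ge\tfrac12 .$$

The determinant is continuous in $s$ and starts at $1$. On this event it therefore stays above $1/2$. It is always at least $-1$, so

$$\mathbb E_\pi\det\Gamma_s\ge\tfrac14\qquad(0\le s\le\tau).\tag{9}$$

**Step 3: Exact forms decay.** Let $\omega=dz^1\wedge\dots\wedge dz^k$. Then $\omega=d\alpha$, where

$$\alpha=\frac1k\sum_{i=1}^k(-1)^{i-1}\big(z^i-\pi(z^i)\big)\,dz^1\wedge\dots\wedge\widehat{dz^i}\wedge\dots\wedge dz^k$$

and the hat denotes omission. Lemma 16 gives $\|\alpha\|^2\le2t_0/k$.

Every $(k-1)$-form $\beta$ satisfies $|d\beta|^2\le k|\nabla\beta|^2$, by the Cauchy–Schwarz inequality. Since $T_s\omega=d\,T_s\alpha$, Lemma 17 gives

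$$\int_0^\tau\|T_s\omega\|^2ds\le k\|\alpha\|^2\le2t_0 .$$

The coefficient of $\omega$ in $T_s\omega$ has $\pi$-average $\mathbb E_\pi\det\Gamma_s$. By (9), the left side is at least $\tau/16>2t_0$, a contradiction. Thus $q_1<1/16$. Since $Q_T\le Q_{t_2}$, we obtain

$$\|m_T\|\le q_1+\sqrt\varepsilon\le\tfrac18 .$$

**Step 4: Iteration.** We have $Q_{t+s}=T_sQ_t\le(P_sm_t)I$. By Lemma 16, $P_{t_0}m_t=\pi m_t+h$ with $\|h\|\le\frac14\|m_t\|$. Hence

$$Q_{t+t_0+T}\le(\pi m_t)\,Q_T+(P_T|h|)\,I .$$

With $T'=T+t_0$, this gives $\|m_{t+T'}\|\le\frac12\|m_t\|$, and so $\|m_t\|\le2\cdot2^{-t/T'}$. Lemma 16 also gives $m_{t+t_0}\le2\|m_t\|$ on $K$. Therefore $m_t\le8\cdot2^{-t/T'}$ on $K$.

Integrating the Jacobian along the segment between the two initial conditions gives

$$\mathbb E|\delta(t)|^2\le8\cdot2^{-t/T'}|\delta(0)|^2 .$$

Finally, $T'\le CN^4(1+G)^2$, uniformly in the approximations. Passing to the limit and undoing the rescaling proves the theorem. ∎

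### D. Degenerate noise and deterministic inputs

The following lemma holds in both settings of Section II-A. In the deterministic setting, expectations are omitted and "adapted" means deterministic. Write

$$\|z\|_T^2=\frac1T\,\mathbb E\int_0^T|\Pi z|^2dt .$$

**Lemma 19.** Let $S\subseteq X$ be non-empty, $n\in\mathbb N$ and $R,T>0$. Call an additional input $h$ *admissible* if it is continuous and adapted on $[0,T]$, takes values in the range of $\Pi$, and satisfies $|h|\le n^2R/T$. Suppose that all solutions from $S$ with admissible additional inputs satisfy $|z|\le R$ on $[0,T]$.

Then there is one admissible $h$ under which any two solutions from $S$ satisfy $\|z-z'\|_T^2\le24R^2/n$.

*Proof.* Start with $h_0=0$. Given $h_j$, choose a solution $z_j$ from $S$ with additional input $h_j$, such that $\|z_j\|_T^2$ is within $R^2/n$ of the supremum over initial conditions in $S$. Put

$$h_{j+1}=h_j+\frac nT\,\Pi z_j .$$

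The inputs $h_0,\dots,h_n$ are admissible. Since $0\le\|z_j\|_T^2\le R^2$, there is $j<n$ with $\|z_{j+1}\|_T^2-\|z_j\|_T^2\le R^2/n$.

Let $z$ be any solution from $S$ with additional input $h_{j+1}$. Then $\|z\|_T^2-\|z_j\|_T^2\le2R^2/n$. By (2),

$$\frac1T\int_0^T\langle z-z_j,\Pi z_j\rangle\,dt\ge-\frac{2R^2}n .$$

Consequently

$$\|z-z_j\|_T^2=\|z\|_T^2-\|z_j\|_T^2-\frac2T\,\mathbb E\int_0^T\langle z-z_j,\Pi z_j\rangle\,dt\le\frac{6R^2}n .$$

The triangle inequality proves the claim with $h=h_{j+1}$. ∎

*Proof of Theorem 10.* We may assume that $0\in X$ and $\sigma^2T\ge D^2$. Apply Lemma 19 with $R=D$ and with $S$ consisting of the two initial conditions.

Let $\nu_0$ and $\nu_h$ be the laws of the driving path without and with the resulting input $h$. By Girsanov's theorem, the relative entropy of $\nu_h$ with respect to $\nu_0$ is at most $n^4D^2/(2\sigma^2T)$. This also bounds $\int(\sqrt{d\nu_h}-\sqrt{d\nu_0})^2$.

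The quantity $F=T^{-1}\int_0^T|\Pi\delta|^2dt$ is a function of the driving path, with values in $[0,D^2]$. Hence

$$\int F\,d\nu_0\le2\int F\,d\nu_h+2D^2\int\big(\sqrt{d\nu_h}-\sqrt{d\nu_0}\big)^2\le\frac{48D^2}n+\frac{n^4D^4}{\sigma^2T}.$$

Take $n=\lceil(\sigma^2T/D^2)^{1/5}\rceil$. ∎

*Proof of Theorem 11.* Fix $p_0\in X$, and put $X_\rho=\{p\in X:|p|\le\rho\}$.

**Step 1: The residual set.** For $R\in\mathbb N$, let $\mathcal B_R$ be the set of $u\in AP_\Lambda(H)$ for which the solution from $p_0$ satisfies $|z|\le R$ on $[0,\infty)$. By (3) this set is closed, so its boundary is nowhere dense.

For integers $\rho\ge|p_0|$ and $k\ge1$, let $\mathcal G_{R,\rho,k}$ consist of those $u\in\operatorname{int}\mathcal B_R$ for which, at some time $T$, the image of $X_\rho$ has diameter less than $1/k$. This set is open by (3). We show that it is dense in $\operatorname{int}\mathcal B_R$.

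Suppose that the closed $\eta$-ball about $u$ lies in $\operatorname{int}\mathcal B_R$. Every continuous $h$ on $[0,T]$ with $|h|\le\eta$ extends to an element of $AP_\Lambda(H)$ with the same bound. Indeed, we can extend it continuously with period $2\pi/\lambda>T$, where $\lambda\in\Lambda$ is small and positive. Thus all solutions from $X_\rho$ with input $u+h$ are bounded by $R'=R+\rho+|p_0|$.

Choose $n$ with $24R'^2/n<1/k^2$, and then $T$ with $n^2R'/T\le\eta$. Apply Lemma 19 with $\Pi=I$ and $S=X_\rho$. Distances are non-increasing, so the bound on their time average also holds at time $T$. Hence an extension of the resulting input $u+h$ lies in $\mathcal G_{R,\rho,k}$, which proves density.

Remove from $AP_\Lambda(H)$ the countably many nowhere dense sets $\partial\mathcal B_R$ and $\operatorname{int}\mathcal B_R\setminus\mathcal G_{R,\rho,k}$. The remaining set is residual.

**Step 2: Uniform contraction.** Let $u$ belong to this set, and suppose that its solutions are bounded. Then $u\in\operatorname{int}\mathcal B_R$ for some $R$, and $u\in\mathcal G_{R,\rho,k}$ for all $\rho,k$.

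Compare with the solution from $p_0$ at time $0$. By pathwise stability, solutions from $X_\rho$ with input $u_s$, $s\ge0$, stay in $X_{\rho'}$ for any integer $\rho'\ge2R+\rho$. By taking limits, the same holds for every input $v$ in the hull of $u$.

Given $k$, choose $T$ such that $u$ maps $X_{\rho'}$ to a set of diameter less than $1/k$ in time $T$. By compactness of the hull and density of its orbits, there is $L$ such that each $v$ in the hull has a shift $v_s$, $0\le s\le L$, within $1/(kT)$ of $u$. By (3), at all times after $L+T$, the image of $X_\rho$ under $v$ has diameter at most $3/k$. These diameters therefore tend to zero, uniformly over the hull.

**Step 3: The almost periodic solution.** Let $g_t(v)$ be the value at time $0$ of the solution with input $v$ that starts from $p_0$ at time $-t$. Each $g_t$ is continuous on the hull. By the uniform boundedness and contraction in Step 2, $g_t$ is uniformly Cauchy as $t\to\infty$. Its limit $g$ is continuous.

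By continuity of the solution maps, $\bar z(t)=g(u_t)$ is a solution on $\mathbb R$. It belongs to $AP_\Lambda(H)$, and in particular it is bounded. Step 2 now gives the convergence in (ii). ∎

## Appendix B. Proofs of the results in Section V

*Proof of Proposition 13.* The dynamics have the form (1), (4), where $\Pi$ is the projection onto the prices and $K$ has diameter $D$. Theorem 10 gives the first claim. With noise in all variables, Theorem 6(i) applies. If the capacities are constant, we absorb them into $f$ and apply Theorem 8. ∎

*Proof of Proposition 14.* We use the shifting argument of [21]. Consider a block of $m=\lceil D^2/s^2\rceil$ steps, with runs starting from $p$ and $q$. At step $j$ of the block, add

$$-\frac{z_{j-1}-z'_{j-1}}{m-j+1}$$

to the noise of the first run. By nonexpansiveness, $|z_j-z_j'|\le|p-q|(m-j)/m$. Each shift therefore has size at most $|p-q|/m$, and the runs meet at step $m$.

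The relative entropy of the shifted noise is at most $|p-q|^2/(2s^2m)$. By Pinsker's inequality, the two laws at the end of the block have total variation distance at most $|p-q|/(2D)$. The block maps thus satisfy (5). Since $m\le2D^2/s^2$, Proposition 4 and the monotonicity of the distance give the result. ∎
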